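\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Deterministic Gabor frames\\ beyond the one-half erasure barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct deterministic Gabor frames in $\C^M$ that stay well-conditioned after an adversary erases any prescribed fraction $p<1$ of their vectors. Earlier dimension-free guarantees for deterministic Gabor frames required $p<1/2$ and order $M^2$ vectors. We first give a window in closed form. The Alltop sequence of prime period close to $\alpha M$, with $\alpha$ irrational, is tapered by a Gaussian, and the resulting full Gabor frame is numerically erasure-robust for every $p<1-\alpha$. We then construct, in polynomial time and for every $p<1$, erasure-robust Gabor frames with only $M\exp(O((\log\log M)^2))$ vectors. Both results hold in every sufficiently large dimension. Finally, we show that a frame set $F\times\Z_M$ can be erasure-robust only if $|F|$ grows at least like $\log M$, whatever the window.
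\end{abstract}

\section{Introduction}

A frame encodes a signal by more linear measurements than its dimension, so that the signal can be recovered when some measurements are lost. If the surviving measurements are also noisy, it is not enough that they determine the signal. The corresponding vectors must form a well-conditioned system.

For $\Phi=\{\varphi_j\}_{j=1}^N\subset\C^M$, let $A_\Phi$ and $B_\Phi$ be the best constants in
\[
A_\Phi\|x\|^2\le\sum_{j=1}^N|\langle x,\varphi_j\rangle|^2\le B_\Phi\|x\|^2,\qquad x\in\C^M.
\]
The system $\Phi$ is a \emph{frame} if $A_\Phi>0$, and its \emph{condition number} is then $\sqrt{B_\Phi/A_\Phi}$. When the losses are chosen by an adversary, this number has to be controlled for all large subsystems at once.

We study this problem for \emph{Gabor frames} $(g,\Lambda)$, which consist of the time-frequency shifts $\pi(\lambda)g$, $\lambda\in\Lambda\subset\Z_M\times\Z_M$, of one window $g$. They model measurements of the short-time Fourier transform. We ask whether one can specify, without randomness, a Gabor frame that survives the loss of most of its coefficients, and how small such a frame can be.

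\subsection{Related work}

\begin{definition}[Fickus and Mixon \cite{FM}]
Let $p\in(0,1)$ and $C\ge1$. A frame with $N$ vectors is a \emph{$(p,C)$-numerically erasure-robust frame}, or \emph{$(p,C)$-NERF}, if each of its subsystems with at least $(1-p)N$ vectors is a frame with condition number at most $C$.
\end{definition}

The definition in \cite{FM} considers subsystems of exactly this size, which is equivalent by averaging. The aim is to keep $p$ and $C$ fixed as $M\to\infty$. The following result is due to Fickus and Mixon for equiangular tight frames, and to Salanevich and Strachan for the Gabor frame generated by the Alltop window \cite{Alltop}.

\begin{theorem}[\cite{FM,SS}]\label{th:known}
The Singer equiangular tight frames, and the full Gabor frames with window $e^{2\pi ij^3/M}$ in prime dimensions $M\ge5$, are $(p,C)$-NERFs whenever $p\le\frac12-\frac{C^2}{C^4+1}$.
\end{theorem}

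The restriction $p<1/2$ is known as the \emph{one-half barrier}. The proofs rest on the frame potential, which controls the second and fourth moments of the frame coefficients. After normalization these moments are about $1$ and $2$. The same is true of a vector that vanishes on half of its coordinates and has modulus $\sqrt2$ on the rest, so these moments cannot give more. Salanevich and Strachan \cite{SS} raise the question of higher erasure rates and point out the need for new methods for Gabor frames. On the basis of experiments, they also suggest that $(g,F\times\Z_M)$ is erasure-robust for a random window and bounded $|F|$.

More is known when no structure is required. Wang \cite{Wang} showed that frames with independent Gaussian entries tolerate every erasure rate below one. Group frames were studied by partly numerical methods in \cite{FJMP}. Indyk \cite{Indyk} constructed explicit embeddings of $\ell_2^M$ into $\ell_1$ in dimension $M2^{(\log\log M)^{O(1)}}$, see also \cite{FHS}. This is closely related to constructing unstructured NERFs, and we use one step of his method.

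For Gabor frames, the noiseless problem is solved. There are explicit windows for which any $M$ time-frequency shifts form a basis \cite{LPW,Mal,Li}, but these results give no dimension-free bound on condition numbers after erasures. The quantitative uncertainty principle of Ghobber and Jaming \cite{GJ} applies to every window, but to fewer than $M$ erasures out of $M^2$. To our knowledge, the results of \cite{SS} are the strongest dimension-free guarantees available for deterministic Gabor frames.

\subsection{Main results}

Our first result removes the one-half barrier with a window given by a formula.

\begin{theorem}\label{th:closed}
Let $\alpha\in(0,1)$ be irrational and let $L$ be the largest prime not exceeding $\alpha M$. Define $g\in\C^M$ by
\begin{equation}\label{eq:window}
g(j)=\sum_{\substack{n\in\Z\\ n\equiv j\ (\mathrm{mod}\ M)}}\exp\left(-\frac{\pi n^2}{LM}+\frac{2\pi i n^3}{L}\right).
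\end{equation}
For every $p<1-\alpha$ there is $C=C(\alpha,p)$ such that $(g,\Z_M\times\Z_M)$ is a $(p,C)$-NERF for all sufficiently large $M$.
\end{theorem}

Our second result shows that a nearly linear number of time-frequency shifts is enough. The frames in \cite{SS} need order $M^2$ vectors even for a small fixed erasure rate.

\begin{theorem}\label{th:small}
There is an absolute constant $c$ with the following property. For every $p\in(0,1)$ there are $C=C(p)$ and a deterministic algorithm that, given any sufficiently large $M$, runs in time polynomial in $M$ and returns $g\in\C^M$ and $\Lambda=F_1\times F_2\subset\Z_M\times\Z_M$ such that
\[
|\Lambda|\le M\exp\big(c(\log\log M)^2\big)
\]
and $(g,\Lambda)$ is a $(p,C)$-NERF.
\end{theorem}

Both theorems follow from a transference principle, Theorem~\ref{th:taper}. Tapering an $L$-periodic sequence by a Gaussian arranges the Gabor coefficients of every signal into families of lattice samples of entire functions. The lattice is $M/L$ times denser than the zeros that the growth of these functions permits. Hence, if one of the functions is large at a single point, it is bounded below at all but roughly a fraction $L/M$ of the samples in a large surrounding disc. Fourth moments are strong enough to supply such a point, and this gives Theorem~\ref{th:closed}. For Theorem~\ref{th:small}, we show that time-frequency shifts of a single window can carry out a recursive dimension reduction in suitable composite dimensions $L$. The same principle then transfers the frame to an arbitrary dimension $M$.

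We also show that the suggestion of \cite{SS} on bounded $|F|$ fails, for all windows.

\begin{theorem}\label{th:lower}
For every $p\in(0,1)$ and $C\ge1$ there is $c(p,C)>0$ such that, if $(g,F\times\Z_M)$ is a $(p,C)$-NERF, then $|F|\ge c(p,C)\log M$.
\end{theorem}

\subsection{Notation}

We write $e(t)=e^{2\pi it}$ and $\log^+t=\max(\log t,0)$. Vectors in $\C^M$ are identified with $M$-periodic functions on $\Z$. The inner product is linear in its first argument, and $\|\cdot\|$ is the Euclidean norm. The Fourier transform of $x\in\C^M$ is $\widehat x(\ell)=\sum_{j\in\Z_M}x(j)e(-j\ell/M)$, and $x|_S$ is the restriction of $x$ to $S$. The symbols $\Prob$ and $\E$ refer to random indices. Windows and signals are never random.

\medskip

Section~\ref{sec:background} collects basic facts on Gabor frames, and Section~\ref{sec:taper} proves the transference principle. Theorems~\ref{th:closed} and~\ref{th:small} are proved in Sections~\ref{sec:closed} and~\ref{sec:small}. Section~\ref{sec:discussion} contains the proof of Theorem~\ref{th:lower} and open problems. Two combinatorial lemmas are deferred to the Appendix.

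\section{Frame theory background}\label{sec:background}

The time-frequency shifts on $\C^M$ are given by $(\pi(k,\ell)x)(j)=e(\ell j/M)x(j-k)$. We use the same symbol in every dimension. The Gabor system $(g,\Lambda)$ is the family $\{\pi(\lambda)g\}_{\lambda\in\Lambda}$, and we denote the coefficients of $x$ by
\[
V_gx(\lambda)=\langle x,\pi(\lambda)g\rangle .
\]
Since $\pi(\nu)\pi(\lambda)$ is a unimodular multiple of $\pi(\lambda+\nu)$, we have
\begin{equation}\label{eq:covariance}
|V_gx(\lambda+\nu)|=|V_g(\pi(\nu)^*x)(\lambda)|.
\end{equation}

If $n$ and $n'$ are coprime, the Chinese remainder theorem identifies $\C^{nn'}$ with $\C^n\otimes\C^{n'}$, and
\begin{equation}\label{eq:crt}
\pi(k,n'\ell_1+n\ell_2)=\pi(k,\ell_1)\otimes\pi(k,\ell_2).
\end{equation}
Thus the shifts on $\C^{nn'}$ correspond bijectively to pairs of shifts on the two factors. The operators $\pi(\lambda)\otimes I$ are the shifts $\pi(k,\ell)$ with $k$ and $\ell$ divisible by $n'$.

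We prove erasure robustness by showing that no signal has many small coefficients.

\begin{lemma}\label{lem:criterion}
Let $\lambda$ be uniformly distributed on $\Lambda$, and let $\eta>0$. Suppose that every unit vector $x$ satisfies
\[
\E|V_gx(\lambda)|^2\le B,\qquad \Prob\big(|V_gx(\lambda)|<\eta\big)\le\beta .
\]
Then $(g,\Lambda)$ is a $(p,C)$-NERF for every $p<1-\beta$, with $C=\eta^{-1}\sqrt{B/(1-p-\beta)}$.
\end{lemma}

\begin{proof}
If $\Lambda'\subset\Lambda$ and $|\Lambda'|\ge(1-p)|\Lambda|$, then $|V_gx|\ge\eta$ on at least $(1-p-\beta)|\Lambda|$ points of $\Lambda'$. Hence $A_{(g,\Lambda')}\ge(1-p-\beta)\eta^2|\Lambda|$, while $B_{(g,\Lambda')}\le B|\Lambda|$.
\end{proof}

The following theorem will be used only in dimensions bounded in terms of $p$.

\begin{theorem}[Malikiosis {\cite[Theorem 1.2]{Mal}}]\label{th:spark}
For every $d\in\N$ there is a window $\psi\in\C^d$ such that any $d$ of its $d^2$ time-frequency shifts form a basis of $\C^d$.
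\end{theorem}

\section{Erasure robustness of tapered windows: general case}\label{sec:taper}

Let $L\le M$ and $u\in\C^L$. The \emph{Gaussian taper} of $u$ is the window $g\in\C^M$ defined by
\[
g(j)=\sum_{\substack{n\in\Z\\ n\equiv j\ (\mathrm{mod}\ M)}}\gamma(n)u(n),\qquad \gamma(t)=e^{-\pi t^2/(LM)}.
\]
In the next theorem, the hypothesis on $u$ asks only for one large coefficient in a typical cluster of bounded size. The conclusion concerns individual coefficients.

\begin{theorem}\label{th:taper}
For all $\alpha_0,\eps\in(0,1)$, $B>0$ and integers $K\ge0$, there are $Q\in\N$ and $\eta,B'>0$ with the following property. Let $\alpha_0M\le L\le M$ and $u\in\C^L$. Let $\mu=(a,b)$ be a random element of $\{0,\dots,L-1\}^2$ such that, for every unit vector $y\in\C^L$,
\begin{gather}
\E|V_uy(\mu)|^2\le B,\label{eq:hyp1}\\
\Prob\Big(\max_{|n|,|n'|\le K}|V_uy(a+nM,b+n')|<1\Big)\le\eps.\label{eq:hyp2}
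\end{gather}
Let $(r,r')$ be uniform on $\{0,\dots,Q-1\}^2$ and independent of $\mu$, and put
\[
\lambda=\big(a+rL,\ \lfloor bM/L\rfloor+r'\big)\in\Z_M\times\Z_M.
\]
Then the Gaussian taper $g$ of $u$ satisfies, for every unit vector $x\in\C^M$,
\begin{equation}\label{eq:conclusion}
\E|V_gx(\lambda)|^2\le B',\qquad \Prob\big(|V_gx(\lambda)|<\eta\big)\le\frac LM+4\eps.
\end{equation}
\end{theorem}

\subsection{Small values of entire functions on a lattice}

Call $\Psi:\C\to[0,\infty)$ \emph{admissible} if $\Psi(z)=|f(z)|e^{-\pi|z|^2/2}$ for some entire function $f$. Translates of admissible functions are admissible, since
\[
\Psi(z+w)=\big|f(z+w)e^{-\pi\overline wz-\pi|w|^2/2}\big|\,e^{-\pi|z|^2/2}.
\]
The sub-mean value inequality for $|f|^2$ therefore gives
\begin{equation}\label{eq:submean}
\Psi(w)^2\le\frac{e^\pi}{\pi}\int_{|z-w|\le1}\Psi(z)^2\,dz,
\end{equation}
where $dz$ denotes area measure.

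The next lemma is a finite form, stable under small errors, of the zero counting familiar from the sampling theory of the Bargmann--Fock space \cite{Lyu,SW}.

\begin{lemma}\label{lem:jensen}
Let $\theta>0$ and $R>\rho\ge1$. For $\zeta\in\Z+i\Z$, put
\[
\omega(\zeta)=\log^+\frac{R}{|\zeta|+\rho}.
\]
There is $\eta=\eta(R,\theta)>0$ with the following property. Let $0<h\le1$, and let $v,w\in\C$ satisfy $|v-w|\le h\rho$. If $\Psi$ is admissible, $\Psi(w)\ge\theta$, and $\Psi\le A$ on the disc $|z-w|\le hR$, then
\[
\sum_{\zeta:\ \Psi(v+h\zeta)<\eta}\omega(\zeta)\le\frac\pi2h^2R^2+\log\frac{3A}{\theta}.
\]
\end{lemma}

\begin{proof}
By translation we may assume $w=0$. Write $\Psi(z)=|f(z)|e^{-\pi|z|^2/2}$, and define $\eta$ by
\[
9R^2(2R)^{9R^2}e^{\pi R^2/2}\,\eta=\theta/2.
\]
Put $z_\zeta=v+h\zeta$, and let $S$ be the set of $\zeta$ with $\omega(\zeta)>0$ and $\Psi(z_\zeta)<\eta$. Then $|S|\le9R^2$, and $|z_\zeta|\le h(|\zeta|+\rho)<hR$ for $\zeta\in S$. Consider the interpolation polynomial
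\[
P(z)=\sum_{\zeta\in S}f(z_\zeta)\prod_{\zeta'\in S\setminus\{\zeta\}}\frac{z-z_{\zeta'}}{z_\zeta-z_{\zeta'}}.
\]
On the disc $|z|\le hR$, each quotient has modulus at most $2R$. Also $|f(z_\zeta)|\le\eta e^{\pi R^2/2}$, so $|P|\le\theta/2$ on this disc.

The entire function $f-P$ vanishes at $z_\zeta$ for all $\zeta\in S$ and has modulus at least $\theta/2$ at the origin. Since $A\ge\theta$, its modulus on the disc is at most $\frac32Ae^{\pi h^2R^2/2}$. Jensen's formula yields
\[
\sum_{\zeta\in S}\omega(\zeta)\le\sum_{\zeta\in S}\log\frac{hR}{|z_\zeta|}\le\frac\pi2h^2R^2+\log\frac{3A}\theta.\qedhere
\]
\end{proof}

\subsection{Passing between dimensions $M$ and $L$}

Fix a unit vector $x\in\C^M$ and put $h=\sqrt{L/M}$. Parametrize the complex plane by
\[
z=\frac{s}{\sqrt{LM}}-i\xi\sqrt{LM},\qquad s,\xi\in\mathbb R.
\]
Define $y_z\in\C^L$ and, for $\mu\in\Z_L\times\Z_L$, a function $\Psi_\mu$ by
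\[
y_z(t)=\sum_{\substack{j\in\Z\\ j\equiv t\ (\mathrm{mod}\ L)}}x(j)\gamma(j-s)e(-\xi j),\qquad \Psi_\mu(z)=|V_uy_z(\mu)|.
\]
This folding is in the spirit of the Zak transform and of the sampling and periodization of Gabor systems \cite{Sond}.

\begin{lemma}\label{lem:fold}
The following statements hold.
\begin{enumerate}
\item[(a)] Every $\Psi_\mu$ is admissible.
\item[(b)] For each $\mu=(a,b)\in\{0,\dots,L-1\}^2$ there is $v_\mu\in\C$ with $|v_\mu|\le2$ such that
\[
|V_gx(a+rL,\lfloor bM/L\rfloor+r')|=\Psi_\mu\big(v_\mu+h(r-ir')\big),\qquad r,r'\in\Z.
\]
\item[(c)] $\Psi_{(a+nM,\,b+n')}(z)=\Psi_{(a,b)}\big(z-(n+in')/h\big)$ for all $n,n'\in\Z$.
\item[(d)] $\|y_z\|^2\le4/h$ for all $z$, and $\|y_{z_0}\|^2\ge h/2$ for some $z_0$ with $|z_0|\le2/h$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the definition of $y_z$,
\begin{equation}\label{eq:unfold}
V_uy_z(a,b)=\sum_{j\in\Z}x(j)\overline{u(j-a)}\,e(-bj/L)\,\gamma(j-s)e(-\xi j).
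\end{equation}

(a) With $t_j=j/\sqrt{LM}$, we have
\[
\gamma(j-s)e(-\xi j)=e^{-\pi(\operatorname{Re}z)^2}e^{-\pi t_j^2+2\pi t_jz}.
\]
The other factors in \eqref{eq:unfold} are bounded and do not depend on $z$. So the sum is $e^{-\pi(\operatorname{Re}z)^2}$ times an entire function. It remains to note that $e^{-\pi(\operatorname{Re}z)^2}=|e^{-\pi z^2/2}|e^{-\pi|z|^2/2}$.

(b) By the definition of $g$ and the $M$-periodicity of $x$,
\[
V_gx(k,\ell)=\sum_{j\in\Z}x(j)\overline{u(j-k)}\,\gamma(j-k)e(-\ell j/M),\qquad k,\ell\in\Z.
\]
For $k=a+rL$ we have $u(j-k)=u(j-a)$. The sum is then \eqref{eq:unfold} with $s=a+rL$ and $\xi=\ell/M-b/L$. For $\ell=\lfloor bM/L\rfloor+r'$, this corresponds to $z=v_\mu+h(r-ir')$, where
\[
v_\mu=h\big(a/L+i(bM/L-\lfloor bM/L\rfloor)\big).
\]

(c) In \eqref{eq:unfold}, replacing $b$ by $b+n'$ is the same as replacing $\xi$ by $\xi+n'/L$. The substitution $j\mapsto j+nM$ shows that replacing $a$ by $a+nM$ is the same, up to a unimodular factor, as replacing $s$ by $s-nM$.

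(d) The sum of $\gamma$ over any arithmetic progression of step $d$ is at most $\max\gamma+d^{-1}\int\gamma=1+\sqrt{LM}/d$. By the Cauchy--Schwarz inequality,
\[
\|y_z\|^2\le(1+h^{-1})\sum_{j\in\Z}|x(j)|^2\gamma(j-s)\le(1+h^{-1})(1+h)\le4/h.
\]
By orthogonality, the mean of $\|y_z\|^2$ over $\xi\in[0,1/L]$ is $\sum_{j\in\Z}|x(j)|^2\gamma(j-s)^2$. The mean of this over $s\in[0,M]$ is $M^{-1}\int\gamma^2=h/\sqrt2$. These ranges of $s$ and $\xi$ correspond to a square of side $1/h$ with a vertex at $0$, which therefore contains a suitable $z_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:taper}]
Fix a unit vector $x$ and put $B_1=4e^\pi B/\sqrt{\alpha_0}$. By \eqref{eq:hyp1} and Lemma~\ref{lem:fold}(d), $\E\Psi_\mu(z)^2\le4B/\sqrt{\alpha_0}$ for every $z$. Together with \eqref{eq:submean}, this gives
\begin{equation}\label{eq:sup}
\E\sup_{|z-z_1|\le t}\Psi_\mu(z)^2\le B_1(t+1)^2
\end{equation}
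for every fixed $z_1\in\C$ and $t>0$. Taking $z_1=h(r-ir')$ and $t=2$, and using Lemma~\ref{lem:fold}(b), we obtain the first bound in \eqref{eq:conclusion} with $B'=9B_1$.

For the second bound, put
\[
\theta=(\sqrt{\alpha_0}/2)^{1/2},\qquad \rho=2(K+2)/\alpha_0,\qquad A=(2R+1)\sqrt{B_1/\eps},
\]
where $R>\rho$ will be chosen below. Apply \eqref{eq:hyp2} to $y_{z_0}/\|y_{z_0}\|$. By Lemma~\ref{lem:fold}(c) and (d), with probability at least $1-\eps$ there is a point
\[
w=z_0-(n+in')/h,\qquad |n|,|n'|\le K,
\]
with $\Psi_\mu(w)\ge\theta$. It satisfies $|w|+|v_\mu|\le2(K+2)/h\le h\rho$. In particular, the disc $|z-w|\le hR$ lies in the disc $|z|\le2R$. By \eqref{eq:sup} and Markov's inequality, $\Psi_\mu\le A$ on the latter disc with probability at least $1-\eps$. Thus Lemma~\ref{lem:jensen} applies to $\Psi_\mu$, with $v=v_\mu$, with probability at least $1-2\eps$.

Let $W=\sum_\zeta\omega(\zeta)$. Regarding $W/R^2$ as a Riemann sum and using Fatou's lemma, we get
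\[
\liminf_{R\to\infty}\frac W{R^2}\ge\int_{|z|<1}\log\frac1{|z|}\,dz=\frac\pi2.
\]
Since $\log A=O(\log R)$, we can fix $R$, depending only on $\alpha_0,\eps,B,K$, so that
\[
\frac1W\left(\frac\pi2h^2R^2+\log\frac{3A}\theta\right)\le h^2+\eps\qquad\text{for all }h\in(0,1].
\]
Let $\eta=\eta(R,\theta)$. Let $\zeta=\zeta_1-i\zeta_2$ have distribution $\omega/W$ and be independent of $\mu$ and $(r,r')$. Lemmas~\ref{lem:jensen} and~\ref{lem:fold}(b) now give
\[
\Prob\big(|V_gx(a+\zeta_1L,\lfloor bM/L\rfloor+\zeta_2)|<\eta\big)\le h^2+3\eps.
\]

This holds for every unit vector $x$. By \eqref{eq:covariance}, it remains true when $(\zeta_1,\zeta_2)$ is replaced by $(\zeta_1+r,\zeta_2+r')$. Since $|\zeta_1|,|\zeta_2|<R$, the distribution of this pair is within total variation distance $2R/Q$ of the distribution of $(r,r')$. Choosing $Q=\lceil2R/\eps\rceil$ finishes the proof.
\end{proof}

\section{Erasure robustness of the tapered Alltop window}\label{sec:closed}

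We now verify \eqref{eq:hyp2} for the Alltop sequence. The idea is that the average of $|V_uy|^2$ over a cluster has small variance, unless $M/L$ is close to a rational number with small denominator.

\begin{lemma}\label{lem:alltop}
Let $L\ge5$ be prime and $u(j)=e(j^3/L)$. Let $m$ and $K$ be integers with $1\le m\le K<L/2$, and suppose that
\begin{equation}\label{eq:dioph}
\operatorname{dist}(nM/L,\Z)\ge\frac1{4K}\qquad\text{for }0<n<m.
\end{equation}
If $\mu=(a,b)$ is uniform on $\Z_L\times\Z_L$ and $y\in\C^L$ is a unit vector, then $\E|V_uy(\mu)|^2=1$ and
\[
\Prob\Big(\max_{|n|,|n'|\le K}|V_uy(a+nM,b+n')|<\tfrac12\Big)\le\frac8m.
\]
\end{lemma}

\begin{proof}
We begin with a standard moment computation, compare \cite{KR}. Expanding the cube gives
\[
|V_uy(a,b)|=\Big|\sum_{j\in\Z_L}y(j)\overline{u(j)}\,e\big((a'j^2+b'j)/L\big)\Big|,
\]
where $(a',b')=(3a,-3a^2-b)$ is again uniform on $\Z_L\times\Z_L$. Hence $\E|V_uy(\mu)|^2=1$. In $\Z_L$, the equations $j_1+j_3=j_2+j_4$ and $j_1^2+j_3^2=j_2^2+j_4^2$ force $\{j_1,j_3\}=\{j_2,j_4\}$. So, for unit vectors $y$ and $y'$,
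\begin{equation}\label{eq:fourth}
\E\big(|V_uy(\mu)|^2|V_uy'(\mu)|^2\big)=1+|\langle y,y'\rangle|^2-\sum_j|y(j)y'(j)|^2\le1+|\langle y,y'\rangle|^2.
\end{equation}

Let $H=\{(nM,n'):0\le n<m,\ |n'|\le K\}$, so that $|H|=m(2K+1)$. We claim that all unit vectors $y,y'$ satisfy
\begin{equation}\label{eq:cluster}
\sum_{\nu\in H}|\langle y,\pi(\nu)y'\rangle|^2\le8K.
\end{equation}
Put $J=\lceil L/(4K)\rceil$, $I=\{0,\dots,J-1\}$ and $w_n(j)=y(j)\overline{y'(j-nM)}$. Then $\langle y,\pi(nM,n')y'\rangle=\widehat{w_n}(n')$. For $|n'|\le K$, the numbers $e(-n'j/L)$, $j\in I$, lie on an arc of angle at most $\pi/2$, so $|\widehat{\mathbf 1_I}(n')|^2\ge J^2/2$. Parseval's identity and the Cauchy--Schwarz inequality give
\[
\sum_{|n'|\le K}|\widehat{w_n}(n')|^2\le\frac{2L}{J^2}\|w_n*\mathbf 1_I\|^2\le\frac{2L}{J^2}\sum_{t\in\Z_L}\big\|y|_{t-I}\big\|^2\,\big\|y'|_{t-I-nM}\big\|^2.
\]
By \eqref{eq:dioph}, the integer $\operatorname{dist}(nM,L\Z)$ is at least $J$ for $0<n<m$. So, for each $t$, the sets $t-I-nM$ with $0\le n<m$ are disjoint in $\Z_L$. Summing over $n$, we bound the left side of \eqref{eq:cluster} by
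\[
\frac{2L}{J^2}\sum_{t\in\Z_L}\big\|y|_{t-I}\big\|^2=\frac{2L}J\le8K,
\]
as claimed.

Now let $X=|H|^{-1}\sum_{\nu\in H}|V_uy(\mu+\nu)|^2$. Then $\E X=1$. By \eqref{eq:covariance}, \eqref{eq:fourth} and \eqref{eq:cluster},
\[
\operatorname{Var}X\le\frac1{|H|^2}\sum_{\nu'\in H}\sum_{\nu\in H}|\langle y,\pi(\nu)\pi(\nu')^*y\rangle|^2\le\frac{8K}{|H|}\le\frac4m.
\]
The event in the statement implies $X<1/4$. By Chebyshev's inequality, its probability is at most $64/(9m)\le8/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:closed}]
Put $\eps=(1-\alpha-p)/5$ and $m=\lceil8/\eps\rceil$. Since $\alpha$ is irrational, there is an integer $K\ge m$ with $\operatorname{dist}(n/\alpha,\Z)\ge1/(2K)$ for $0<n<m$. By the prime number theorem, $L/M\to\alpha$. Thus, for large $M$, we have $L\ge\alpha M/2$ and the hypotheses of Lemma~\ref{lem:alltop} hold.

Theorem~\ref{th:taper} therefore applies to the sequence $2e(j^3/L)$, with $B=4$ and $\alpha_0=\alpha/2$. Its Gaussian taper is twice the window \eqref{eq:window}, and scaling does not change condition numbers. By \eqref{eq:covariance}, the bounds \eqref{eq:conclusion} persist when we add to $\lambda$ an independent uniform element of $\Z_M\times\Z_M$. The sum is uniform on $\Z_M\times\Z_M$, so Lemma~\ref{lem:criterion} applies with $\beta=\alpha+4\eps<1-p$. The resulting constant depends only on $\alpha$ and $p$.
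\end{proof}

\section{Erasure-robust Gabor frames of small cardinality}\label{sec:small}

We build a window whose coefficients are computed in stages. Each stage uses one tensor factor of the time-frequency shift to reduce the dimension while nearly preserving the norm. Once the dimension is bounded, Theorem~\ref{th:spark} completes the construction. This follows the pattern of concatenated codes and of the recursive and tensor product embeddings in \cite{Indyk,IS}. The additional difficulty is that every choice in the recursion must be made by a shift of one fixed vector.

\subsection{Dimension reduction by time-frequency shifts}

Call a random linear map $G$ between finite-dimensional Hilbert spaces an \emph{$\eps$-sketch} if
\[
\E\big|\|Gv\|^2-\|v\|^2\big|\le\eps\|v\|^2\qquad\text{for every }v.
\]
By the triangle inequality, an orthogonal direct sum of $\eps$-sketches is an $\eps$-sketch, even if the summands are dependent. In particular, $I\otimes G$ is an $\eps$-sketch. The composition of an $\eps$-sketch with an independent $\eps'$-sketch is a $((1+\eps)(1+\eps')-1)$-sketch.

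The next lemma is the basic step of Indyk's construction \cite{Indyk}, see also \cite{FHS}. The Appendix contains a proof of this form of it.

\begin{lemma}\label{lem:indyk}
There is an absolute constant $c_0\in\N$ such that the following holds for all sufficiently large $D$ and all integers $1\le n\le D^{1/5}$. In time polynomial in $D$, one can compute linear maps
\[
A_a:\C^D\to\C^d,\quad a\in\Z_n,\qquad d=\lfloor(\log D)^{c_0}D/n\rfloor,
\]
such that $A_a$, with $a$ uniform, is a $(1/\log D)$-sketch.
\end{lemma}

A tensor factor $\C^n$ can select two such maps independently, one by translation and one by modulation. This gains a factor of nearly $n^2$ in dimension, while the tensor factor itself costs only $n$.

\begin{lemma}\label{lem:stage}
For all sufficiently large $D$, one can compute in time polynomial in $D$ a prime $n\in[D^{1/8}/2,D^{1/8}]$ and a linear map $G:\C^n\otimes\C^D\to\C^{D'}$ such that
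\[
D'\le(\log D)^{2c_0}D/n\le D^{9/10}
\]
and $G(\pi(\lambda)^*\otimes I)$, with $\lambda$ uniform on $\Z_n\times\Z_n$, is a $(3/\log D)$-sketch.
\end{lemma}

\begin{proof}
Choose $n$ by Bertrand's postulate, and take $A_a:\C^D\to\C^d$ from Lemma~\ref{lem:indyk}. For large $D$ we have $D^{7/8}\le d\le D$, so $n\le d^{1/5}$. A second application of the lemma gives maps $A'_a:\C^d\to\C^{d'}$, $a\in\Z_n$. The number $D'=nd'$ satisfies the stated bounds.

Let $P_a$ be the orthogonal projection of $\C^n$ onto the $a$th standard basis vector, and $P'_a$ the orthogonal projection onto the vector $(e(aj/n))_j$. Define
\[
\mathcal A=\sum_{a\in\Z_n}P_a\otimes A_a,\qquad \mathcal A'=\sum_{a\in\Z_n}P'_a\otimes A'_a,\qquad G=\mathcal A'\mathcal A.
\]
Let all shifts act on the factor $\C^n$. The map $\mathcal A$ commutes with modulations. Hence, up to a unimodular factor,
\begin{equation}\label{eq:factor}
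G\,\pi(k,\ell)^*=\big[\mathcal A'\pi(0,\ell)^*\big]\,\big[\mathcal A\,\pi(k,0)^*\big].
\end{equation}
Moreover,
\[
\pi(k,0)\mathcal A\,\pi(k,0)^*=\sum_aP_a\otimes A_{a-k},\qquad
\pi(0,\ell)\mathcal A'\pi(0,\ell)^*=\sum_aP'_a\otimes A'_{a-\ell}.
\]
Both expressions are direct sums of sketches, and the unitary factors on the far left do not affect norms. So the two brackets in \eqref{eq:factor} are independent sketches, with errors $1/\log d\le8/(7\log D)$ and $1/\log D$. Their composition has error at most $3/\log D$ for large $D$.
\end{proof}

\begin{proposition}\label{prop:tensor}
There is an absolute constant $c_1$ with the following property. For every $\eps\in(0,1)$ there is $B=B(\eps)$ such that, for all sufficiently large $D$, one can compute in polynomial time an integer $N$ and a vector $\psi\in\C^N\otimes\C^D$ satisfying:
\begin{enumerate}
\item[(a)] $D\le N\le D\exp(c_1(\log\log D)^2)$, and every prime factor of $N$ is at most $D^{1/8}$.
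\item[(b)] For every unit vector $y$, with $\lambda$ uniform on $\Z_N\times\Z_N$,
\[
\E|\langle y,(\pi(\lambda)\otimes I)\psi\rangle|^2\le B,\qquad
\Prob\big(|\langle y,(\pi(\lambda)\otimes I)\psi\rangle|<1\big)\le\eps.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Fix an integer $D_*=D_*(\eps)$ so large that Lemma~\ref{lem:stage} applies above $D_*$, that $D_*^{1/80}>8$, and that $\exp(30/\log D_*)\le1+\eps/4$.

\emph{The recursion.} Put $D_0=D$. As long as $D_i>D_*$, apply Lemma~\ref{lem:stage} to obtain a prime $n_i$ and a map
\[
G_i:\C^{n_i}\otimes\C^{D_i}\to\C^{D_{i+1}}.
\]
Let $s$ be the first index with $D_s\le D_*$. Since $\log D_{i+1}\le\frac9{10}\log D_i$, we have
\begin{equation}\label{eq:errors}
s\le1+10\log\log D,\qquad \sum_{i<s}\frac3{\log D_i}\le\frac{30}{\log D_*}.
\end{equation}
For $i+1<s$ we also have $n_{i+1}\le D_i^{9/80}<D_i^{1/8}/8\le n_i/4$. In particular, the primes $n_0,\dots,n_{s-1}$ are distinct.

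\emph{The last stage.} The interval $(2D_*/\eps,8D_*/\eps]$ contains at least two primes, and at most one of $n_0,\dots,n_{s-1}$. Choose a prime $n_s$ in it that has not been used. It is coprime to $D_*$. By Theorem~\ref{th:spark} and \eqref{eq:crt}, there is $\psi_*\in\C^{n_s}\otimes\C^{D_*}$ such that any $n_sD_*$ of the $n_s^2$ vectors $(\pi(\lambda_s)\otimes I)\psi_*$ form a basis.

There are finitely many such bases. After multiplying $\psi_*$ by a large constant, every $Y$ with $\|Y\|^2\ge1/2$ has a coefficient of modulus at least $1$ with respect to each of them. For such $Y$ and uniform $\lambda_s$, it follows that
\begin{equation}\label{eq:last}
\Prob\big(|\langle Y,(\pi(\lambda_s)\otimes I)\psi_*\rangle|<1\big)\le\frac{D_*}{n_s}\le\frac\eps2.
\end{equation}
The basis condition is open, so $\psi_*$ can be chosen with entries in $\mathbb Q+i\mathbb Q$. We fix one such vector for each of the finitely many possible values of $n_s$. These data depend only on $\eps$. Let $B$ be twice the largest of their squared norms.

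\emph{The window.} Put $N=n_0\cdots n_s$ and identify $\C^N$ with $\C^{n_s}\otimes\dots\otimes\C^{n_0}$. Let each $G_i$ act as the identity on the factors $\C^{n_j}$ with $j>i$, and regard $\C^{D_s}$ as a subspace of $\C^{D_*}$. Define $\psi$ by
\[
\langle y,\psi\rangle=\langle G_{s-1}\cdots G_0\,y,\psi_*\rangle,\qquad y\in\C^N\otimes\C^D.
\]
By \eqref{eq:crt}, a uniform shift $\pi(\lambda)$ on $\C^N$ is a tensor product of independent uniform shifts $\pi(\lambda_i)$ on the factors $\C^{n_i}$. The map $G_i$ commutes with $\pi(\lambda_j)$ for $j>i$. Therefore
\[
\langle y,(\pi(\lambda)\otimes I)\psi\rangle=\langle Y,(\pi(\lambda_s)\otimes I)\psi_*\rangle,\qquad
Y=G_{s-1}\pi(\lambda_{s-1})^*\cdots G_0\pi(\lambda_0)^*y.
\]
By \eqref{eq:errors} and the choice of $D_*$, the map $y\mapsto Y$ is an $(\eps/4)$-sketch. For a unit vector $y$, this gives $\E\|Y\|^2\le2$ and $\Prob(\|Y\|^2<1/2)\le\eps/2$. Since $Y$ is independent of $\lambda_s$, part (b) follows from \eqref{eq:last} and the Cauchy--Schwarz inequality.

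For (a), Lemma~\ref{lem:stage} gives $n_i\le(\log D)^{2c_0}D_i/D_{i+1}$ for $i<s$. The product telescopes, so
\[
N\le n_sD(\log D)^{2c_0s}.
\]
For large $D$ we have $n_s\le\log D\le D^{1/8}$. Together with \eqref{eq:errors}, this proves the upper bounds on $N$ and its prime factors. By (b), the $N^2$ vectors $(\pi(\lambda)\otimes I)\psi$ span a space of dimension $ND$, so $N\ge D$. Finally, $\psi$ is obtained from $\psi_*$ by $O(\log\log D)$ multiplications by matrices of size polynomial in $D$.
\end{proof}

\subsection{The case of an arbitrary dimension}

\begin{proof}[Proof of Theorem~\ref{th:small}]
Put $\eps=(1-p)/6$ and $D=\lceil\sqrt M\rceil$. Take $N$, $\psi$ and $B$ from Proposition~\ref{prop:tensor}, and note that $N=M^{1/2+o(1)}$.

For large $M$, the interval $(\eps M/(8N),\eps M/N]$ contains at least three primes, each larger than $M^{2/5}$. So it contains a prime $q$ that does not divide $M$. By part (a) of the proposition, $q\le D$ and $q$ is coprime to $N$. Put $L=qN$, so that $\eps M/8\le L\le\eps M$.

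Let $u$ be the orthogonal projection of $\psi$ onto $\C^N\otimes\C^q$, regarded as a vector in $\C^L$. Let $\mu$ be uniform on $\{0,q,\dots,(N-1)q\}^2$. By \eqref{eq:crt} and part (b) of the proposition, conditions \eqref{eq:hyp1} and \eqref{eq:hyp2} hold with $K=0$. Apply Theorem~\ref{th:taper} with $\alpha_0=\eps/8$, and let $g$ be the Gaussian taper of $u$. The constants $Q$, $\eta$ and $B'$ depend only on $p$.

The random point $\lambda$ of that theorem takes its values in $\Lambda=F_1\times F_2$, where
\[
F_1=\{qt:0\le t<QN\},\qquad
F_2=\{\lfloor tM/N\rfloor+r':0\le t<N,\ 0\le r'<Q\}.
\]
For large $M$ we have $QN\le M$. The listed elements of $F_1$ are then distinct modulo $M$, because $q$ is coprime to $M$. The listed elements of $F_2$ are distinct modulo $M$, because $Q\le\lfloor M/N\rfloor$. Thus $\lambda$ is uniform on $\Lambda$, and
\[
|\Lambda|=Q^2N^2\le M\exp\big(c(\log\log M)^2\big)
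\]
for an absolute constant $c$ and all large $M$. Lemma~\ref{lem:criterion} applies with $\beta=5\eps<1-p$.

All numbers in the construction are obtained from rationals by sums, products, square roots and exponentials, and the series defining $g$ has Gaussian tails. So a rational approximation of $g$ with error at most $\eta/2$ in norm can be computed in polynomial time. It changes every coefficient of a unit vector by at most $\eta/2$. Hence \eqref{eq:conclusion} holds for the approximation with $\eta/2$ and $(\sqrt{B'}+\eta)^2$ in place of $\eta$ and $B'$.
\end{proof}

\section{Limitations and further discussion}\label{sec:discussion}

\subsection{Frame sets with few time shifts}

With few time shifts, many positions $j$ see nearly the same pattern of window values. A signal supported on these positions is in effect measured in a single Fourier basis, where it can be made concentrated.

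\begin{proof}[Proof of Theorem~\ref{th:lower}]
Since $|F|\ge1$, we may assume that $M$ is large. Put $\delta=p/(3C)$ and take $\kappa=\kappa(\delta)$ from Lemma~\ref{lem:cube}. Suppose, for a contradiction, that $2|F|\log(3/\delta)\le\kappa\log M$.

Let $d(j)=(\overline{g(j-k)})_{k\in F}\in\C^F$. These vectors are nonzero, because the system is a frame. The unit sphere of $\C^F$ has a $\delta$-net with at most $(3/\delta)^{2|F|}\le M^\kappa$ elements. So there are a unit vector $d_0$ and a set $S\subset\Z_M$ with $|S|\ge M^{1-\kappa}$ such that $d(j)/\|d(j)\|$ is within distance $\delta$ of $d_0$ for all $j\in S$.

Take $X\subset S$ from Lemma~\ref{lem:cube} and put $x(j)=\mathbf 1_X(j)/\|d(j)\|$. The coefficients of $x$ at frequency $\ell$ form the vector
\[
v(\ell)=\big(V_gx(k,\ell)\big)_{k\in F}=\sum_{j\in X}\frac{d(j)}{\|d(j)\|}e(-j\ell/M).
\]
For uniform $\ell$, Parseval's identity gives $\E\|v(\ell)-\widehat{\mathbf 1_X}(\ell)d_0\|^2\le\delta^2|X|$. Hence $\E\|v(\ell)\|\le2\delta|X|^{1/2}$. By Markov's inequality, the set $J$ of frequencies with $\|v(\ell)\|\le2\delta|X|^{1/2}/p$ has at least $(1-p)M$ elements.

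Let $\Lambda'=F\times J$ and $\Delta=\max_j\|d(j)\|$. Since $\|x\|^2\ge|X|/\Delta^2$, we have $A_{(g,\Lambda')}\le4\delta^2\Delta^2|J|/p^2$. Testing on a standard basis vector gives $B_{(g,\Lambda')}\ge\Delta^2|J|$. The condition number of $(g,\Lambda')$ is therefore at least $p/(2\delta)>C$, a contradiction.
\end{proof}

This does not conflict with the experiments in \cite{SS}. They sample erasure patterns at random, whereas the pattern above is adapted to the window.

\subsection{Open problems}

Our results are asymptotic, and the constants are far too large for practical use. Some of this loss is inherent in the taper. Near $j=M/2$, the window \eqref{eq:window} is exponentially small in $1/\alpha$, and so are the corresponding coefficients of a standard basis vector. It would be desirable to have deterministic Gabor frames with $C(p)$ polynomial in $1/(1-p)$, and one sequence of windows that serves all $p<1$ at once.

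We do not decide whether the untapered Alltop frame is erasure-robust at a fixed rate above one half. It corresponds to $L=M$, where the zero count in Lemma~\ref{lem:jensen} gives no information. Our frames are not unions of mutually unbiased bases, so the question of \cite{SS} for that class is not answered here.

Finally, one may ask for $|\Lambda|=O(M)$ in Theorem~\ref{th:small}. This would in particular give an explicit embedding of $\ell_2^M$ into $\ell_1^{O(M)}$ with constant distortion. By Theorem~\ref{th:lower}, such a frame set cannot have the form $F\times\Z_M$.

\begin{thebibliography}{99}

\bibitem{Alltop} W. O. Alltop, \emph{Complex sequences with low periodic correlations}, IEEE Trans. Inform. Theory 26 (1980), 350--354.

\bibitem{FHS} O. Fawzi, P. Hayden and P. Sen, \emph{From low-distortion norm embeddings to explicit uncertainty relations and efficient information locking}, J. ACM 60 (2013), Article 44.

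\bibitem{FJMP} M. Fickus, J. Jasper, D. G. Mixon and J. Peterson, \emph{Group-theoretic constructions of erasure-robust frames}, Linear Algebra Appl. 479 (2015), 131--154.

\bibitem{FM} M. Fickus and D. G. Mixon, \emph{Numerically erasure-robust frames}, Linear Algebra Appl. 437 (2012), 1394--1407.

\bibitem{GJ} S. Ghobber and P. Jaming, \emph{On uncertainty principles in the finite dimensional setting}, Linear Algebra Appl. 435 (2011), 751--768.

\bibitem{GUV} V. Guruswami, C. Umans and S. Vadhan, \emph{Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes}, J. ACM 56 (2009), Article 20.

\bibitem{Indyk} P. Indyk, \emph{Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$}, Proc. 39th ACM STOC (2007), 615--620.

\bibitem{IS} P. Indyk and S. Szarek, \emph{Almost-Euclidean subspaces of $\ell_1^N$ via tensor products: a simple approach to randomness reduction}, Proc. APPROX--RANDOM (2010), 632--641.

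\bibitem{KR} A. Klappenecker and M. R\"otteler, \emph{Mutually unbiased bases are complex projective $2$-designs}, Proc. IEEE ISIT (2005), 1740--1744.

\bibitem{LPW} J. Lawrence, G. E. Pfander and D. Walnut, \emph{Linear independence of Gabor systems in finite dimensional vector spaces}, J. Fourier Anal. Appl. 11 (2005), 715--726.

\bibitem{Li} D. Li, \emph{Explicit full-spark Gabor windows with quantitative phase retrieval}, arXiv:2609.09614 (2026).

\bibitem{Lyu} Yu. I. Lyubarskii, \emph{Frames in the Bargmann space of entire functions}, Adv. Soviet Math. 11 (1992), 167--180.

\bibitem{Mal} R.-D. Malikiosis, \emph{A note on Gabor frames in finite dimensions}, Appl. Comput. Harmon. Anal. 38 (2015), 318--330; arXiv:1304.7709.

\bibitem{SS} P. Salanevich and N. Q. D. Strachan, \emph{Robustness to noise and erasures of Gabor frames in finite dimensions}, arXiv:2509.01325 (2025).

\bibitem{SW} K. Seip and R. Wallst\'en, \emph{Density theorems for sampling and interpolation in the Bargmann--Fock space II}, J. Reine Angew. Math. 429 (1992), 107--113.

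\bibitem{Sond} P. L. S\o ndergaard, \emph{Gabor frames by sampling and periodization}, Adv. Comput. Math. 27 (2007), 355--373.

\bibitem{Sz} E. Szemer\'edi, \emph{On sets of integers containing no four elements in arithmetic progression}, Acta Math. Acad. Sci. Hungar. 20 (1969), 89--104.

\bibitem{Wang} Y. Wang, \emph{Random matrices and erasure robust frames}, J. Fourier Anal. Appl. 24 (2018), 1--16.

\end{thebibliography}

\appendix

\section{Appendix: Combinatorial tools}

\subsection{Extractors and sketches}

We use the extractors of Guruswami, Umans and Vadhan in the following form.

\begin{theorem}[\cite{GUV}]\label{th:guv}
For integers $n\ge k\ge1$ and $0\le m\le k/2$, and for $\delta\in(0,1/2)$, there are $T\le(n/\delta)^{O(1)}$ and a polynomial-time computable map
\[
\operatorname{Ext}:\{0,1\}^n\times\{1,\dots,T\}\to\{0,\dots,2^m-1\}
\]
with the following property. If $X$ takes each value in $\{0,1\}^n$ with probability at most $2^{-k}$, and $\sigma$ is uniform on $\{1,\dots,T\}$ and independent of $X$, then $\operatorname{Ext}(X,\sigma)$ is within total variation distance $\delta$ of the uniform distribution.
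\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:indyk}]
We follow \cite{Indyk}. Put $t=\lceil16\log D\rceil$, choose a prime $P\in[D,2D]$, and regard $\C^D$ as a subspace of $\C^P$. The vectors
\[
P^{-1/2}\big(e((aj^2+bj)/P)\big)_{j\in\Z_P},\qquad 0\le a<t,\quad b\in\Z_P,
\]
form $t$ orthonormal bases. By the evaluation of Gauss sums, distinct vectors have inner product at most $P^{-1/2}$ in modulus. Let $U:\C^D\to\C^{tP}$ be their analysis map multiplied by $t^{-1/2}$, which is an isometry.

For a unit vector $v$, the numbers $q(i)=|Uv(i)|^2$ form a probability distribution. The set $S=\{i:q(i)>P^{-1/2}\}$ has at most $\sqrt P$ elements. The Gram matrix of the corresponding vectors therefore has norm at most $2$, which gives $q(S)\le2/t$. Conditioning on the complement of $S$, we see that $q$ is within total variation distance $2/t$ of a distribution whose atoms are at most $2^{-k}$, where $k=\lfloor\frac12\log_2P\rfloor-1$.

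Choose $m$ with $2^m\le n<2^{m+1}$. For large $D$ we have $m\le k/2$. Encode the $tP$ indices by strings of $O(\log D)$ bits, and apply Theorem~\ref{th:guv} with $\delta=1/t$. Then $T\le(\log D)^{O(1)}$. Let $S_b$ be the set of pairs $(i,\sigma)$ with $\operatorname{Ext}(i,\sigma)=b$, and define
\[
\widetilde A_bv=\sqrt{2^m/T}\,\big(Uv(i)\big)_{(i,\sigma)\in S_b}.
\]
The number $2^{-m}\|\widetilde A_bv\|^2$ is the probability that $\operatorname{Ext}(X,\sigma)=b$ when $X$ has distribution $q$. Hence, for uniform $b$,
\[
\E\big|\|\widetilde A_bv\|^2-1\big|\le2\left(\frac2t+\frac1t\right)=\frac6t.
\]

Now apply the extractor property to the uniform distribution on the $tP$ indices. It shows that $|S_b|>2^{1-m}tPT$ for at most a fraction $2/t$ of all $b$. Replace $\widetilde A_b$ by zero for these $b$. The error is then at most $8/t$, and each remaining map has at most $8tTD/n$ output coordinates. For a suitable $c_0$, we can pad the outputs with zeros to length $d$.

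Finally, put $A_a=\widetilde A_{a\bmod2^m}$ for $0\le a<n$. Each $b$ occurs with probability at most $2^{1-m}$, so the error is at most $16/t\le1/\log D$.
\end{proof}

\subsection{Subsets with concentrated Fourier transform}

The proof of the last lemma adapts the usual proof of Szemer\'edi's cube lemma \cite{Sz}.

\begin{lemma}\label{lem:cube}
For every $\delta\in(0,1)$ there is $\kappa>0$ such that, for all sufficiently large $M$, every $S\subset\Z_M$ with $|S|\ge M^{1-\kappa}$ contains a nonempty set $X$ with
\[
\E|\widehat{\mathbf 1_X}(\ell)|\le\delta|X|^{1/2},
\]
where $\ell$ is uniform on $\Z_M$.
\end{lemma}

\begin{proof}
Choose $m$ with $0.98^m\le\delta$ and put $\kappa=2^{-m-1}$. Starting from $X_0=\{0\}$ and $S_0=S$, we construct sets $X_i$ and $S_i$, $1\le i\le m$, with
\[
|X_i|=2^i,\qquad S_i+X_i\subset S,\qquad \E|\widehat{\mathbf 1_{X_i}}|\le0.98^i\,2^{i/2},\qquad |S_i|\ge\frac{|S_{i-1}|^2}{2M}.
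\]
The last condition implies $|S_i|\ge2^{-2^m}\sqrt M$ at every step. So $S_m$ is nonempty, and a translate of $X_m$ proves the lemma.

Given $X_i$ and $S_i$, put $\varphi=|\widehat{\mathbf 1_{X_i}}|$. Then $\E\varphi^2=2^i$, and $\E\varphi\ge1$ by Fourier inversion. Call $a\in\Z_M$ \emph{good} if $a\notin X_i-X_i$ and
\[
|\E\,\varphi(\ell)e(a\ell/M)|\le\tfrac1{100},\qquad |\E\,\varphi(\ell)e(2a\ell/M)|\le\tfrac1{100}.
\]
By Parseval's identity, the number of elements that are not good is bounded in terms of $m$. Since $\sum_a|S_i\cap(S_i-a)|=|S_i|^2$, for large $M$ some good $a$ satisfies $|S_i\cap(S_i-a)|\ge|S_i|^2/(2M)$. Put
\[
S_{i+1}=S_i\cap(S_i-a),\qquad X_{i+1}=X_i\cup(X_i+a).
\]

Only the Fourier bound remains to be checked. For $|t|\le1$ we have $\sqrt{1+t}\le1+t/2-t^2/12$. With $\vartheta=2\pi a\ell/M$, this gives
\[
|\widehat{\mathbf 1_{X_{i+1}}}(\ell)|=\sqrt2\,\varphi(\ell)\sqrt{1+\cos\vartheta}\le\sqrt2\,\varphi(\ell)\left(\frac{23}{24}+\frac{\cos\vartheta}2-\frac{\cos2\vartheta}{24}\right).
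\]
Since $a$ is good and $\E\varphi\ge1$, the mean of the right side is at most $0.98\sqrt2\,\E\varphi$.
\end{proof}

\end{document}
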